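# Banach spaces in which the split equality iteration admits the step sizes of the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The admissible step sizes of split equality algorithms in a $p$-uniformly convex space depend on a constant of the space which is seldom known. We ask when this constant has its best possible value, that of the real line. For a smooth, strictly convex and reflexive space, we prove that this happens for some $p\ge2$ if and only if Alber's functional satisfies $\phi(x,y)\le K\phi(y,x)$ for some $K\ge1$. The same condition characterizes the spaces in which the scalar inequality $\langle x-y,J_px-J_py\rangle\ge 2^{2-p}\|x-y\|^p$ holds for some $p\ge2$. Every $p\ge 6K(5+\ln K)$ then works, and the order $K\ln K$ is optimal. In $L_r$ spaces of dimension at least two, as $r\to1$, the threshold exponents for the inequality and for the step size are asymptotic to $r'\log_2r'$ and $\frac12r'\log_2r'$, respectively, where $r'=r/(r-1)$.

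*Mathematics Subject Classification.* 46B20, 47H05, 47J25.

*Key words and phrases.* Duality mapping, best constant, $p$-uniformly convex space, split equality problem, step size.

## 1. Introduction

Throughout, $E,E_1,E_2$ are nonzero, smooth, strictly convex and reflexive real Banach spaces, and $E_3$ is a smooth real Banach space. For $p\ge2$ we write $p'=p/(p-1)$, denote by $J_p$ the derivative of $\frac1p\|\cdot\|^p$, and put
$$\phi_p(x,y)=\|x\|^p-p\langle x,J_py\rangle+(p-1)\|y\|^p .$$
Then $J=J_2$ is the normalized duality mapping and $\phi=\phi_2$ is the functional of Alber [1].

Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. In Moudafi's *split equality problem* [9] one looks for $x$ and $y$ in prescribed sets such that $Ax=By$. Chidume, Adam and Adamu [4] treat this equation in $p$-uniformly convex spaces by the step $U_\gamma(x,y)=(u,v)$, where
$$J_pu=J_px-\gamma A^*J_p(Ax-By),\qquad J_pv=J_py+\gamma B^*J_p(Ax-By).\tag{1.1}$$
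Their analysis rests on the inequality
$$\phi_p(x^*,u)+\phi_p(y^*,v)\le\phi_p(x^*,x)+\phi_p(y^*,y)\quad\text{whenever }Ax^*=By^*.\tag{1.2}$$
They obtain it for $0<\gamma<c\,(\|A\|^{p'}+\|B\|^{p'})^{1-p}$. Here $c$ is an unspecified constant in a Hölder estimate of Chidume [3] (see [4, Lemma 2.4]):
$$\|J_p^{-1}f-J_p^{-1}g\|\le\kappa_p\|f-g\|^{1/(p-1)},\qquad \kappa_p=c^{-1/(p-1)}.\tag{1.3}$$

Three constants of the space are relevant. The first two are
$$c_p(E)=\inf_{x\ne y}\frac{\langle x-y,J_px-J_py\rangle}{\|x-y\|^p},\qquad d_p(E)=\inf_{x\ne y}\frac{\phi_p(x,y)}{\|x-y\|^p}.$$
They are positive exactly when $E$ is $p$-uniformly convex (Xu [14]), and (1.3) then holds with $c=c_p(E)$. The third is the *maximal step size* $\gamma_p(E)$. It is the supremum of all $\gamma\ge0$ such that (1.2) holds for $E_1=E_2=E$, all $x,y$, all $E_3$, and all $A,B$ with $\|A\|^{p'}+\|B\|^{p'}\le1$. None of the three exceeds its value for $E=\mathbb R$ (see Lemma 2.2), and $c_p(\mathbb R)=2^{2-p}$.

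A $p$-uniformly convex space is $q$-uniformly convex for every $q>p$, so the space does not determine the exponent. This suggests the following question.

**Question.** In which spaces can $p$ be chosen so that the constants, and hence the step sizes, are exactly those of the real line?

Best constants are known in special cases. In $L_p$ with the same exponent $p\ge2$, one integrates scalar inequalities; see Xu [14], and Pinelis [11] for the dual inequalities. Gaudiello, Guibé and Murat [7] treat powers of the Euclidean norm. Xu and Zhang [16] treat the squared norm of noncommutative $L_r$. For general spaces there are the inequalities of Xu and Roach [15] and of Sprung [12], which do not identify the best constants. We know of no earlier characterization of the spaces in which the scalar constants are attained.

Our answer involves the number
$$K(E)=\inf\{K\ge1:\ \phi(x,y)\le K\phi(y,x)\ \text{ for all }x,y\in E\},\qquad\inf\emptyset=\infty .$$
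Its reciprocal is the symmetry coefficient of Bauschke, Bolte and Teboulle [2] for the squared norm. Such coefficients have also been studied by Kindermann [8] and by Nilsson and Giselsson [10].

We prove that the scalar constants are attained for some exponent if and only if $K(E)<\infty$ (Theorem 3.1). In every $q$-uniformly convex space $E$ they are approached as $p\to\infty$ (Theorem 3.2), but they need not be attained, even in a 2-uniformly convex and uniformly smooth plane (Example 5.1). We also find the asymptotic threshold exponents of $L_r$ as $r\to1$ (Theorem 3.3). They show that the bound in Theorem 3.1 has the optimal order.

## 2. Preliminaries

We use the identities
$$\phi_p(x,y)+\phi_p(y,x)=p\langle x-y,J_px-J_py\rangle,\tag{2.1}$$
$$\phi_p(z,u)=\phi_p(z,x)+\phi_p(x,u)+p\langle z-x,J_px-J_pu\rangle.\tag{2.2}$$
For unit vectors $u,v$ and $a,b\ge0$, we have $\phi(au,bv)=(a-b)^2+2ab(1-\langle u,Jv\rangle)$. Hence, for $K\ge1$, the condition $K(E)\le K$ is equivalent to
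$$1-\langle u,Jv\rangle\le K(1-\langle v,Ju\rangle)\quad\text{for all unit vectors }u,v.\tag{2.3}$$
Since $J^{-1}$ is the duality mapping of $E^*$, it follows that $K(E^*)=K(E)$. Passing to a closed subspace does not increase $K$ and does not decrease $c_p$ or $d_p$.

We write $\psi_p$ for the functional $\phi_p$ of $\mathbb R$. The formula in the next lemma is known; compare [7, 11, 14].

**Lemma 2.1.** *For $p\ge2$ there is $\sigma\in(0,\frac12]$ such that*
$$d_p(\mathbb R)=\psi_p(1-\sigma,-\sigma)=(p-1)\sigma^{p-2}.$$
*Moreover, $\frac12\sqrt p\le2^pd_p(\mathbb R)\le\min\{2p,4\sqrt p\}$.*

*Proof.* For $p=2$ take $\sigma=\frac12$. Let $p>2$. By homogeneity, $d_p(\mathbb R)$ is the infimum over $\mathbb R$ of
$$f(s)=\psi_p(1-s,-s)=p(p-1)\int_0^1(1-t)|t-s|^{p-2}\,dt.$$
The integral shows that $f$ decreases on $(-\infty,0]$ and that $f(s)\ge f(1-s)$ for $s\ge\frac12$. On $[0,1]$ we have $f(s)=(1-s)^p-s^p+ps^{p-1}$, so $f'(0+)=-p$. Thus $f$ has a minimizer $\sigma\in(0,\frac12]$. The equation $f'(\sigma)=0$ reads
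$$(1-\sigma)^{p-1}+\sigma^{p-1}=(p-1)\sigma^{p-2},$$
and substitution gives $f(\sigma)=(p-1)\sigma^{p-2}$.

It follows that $2^pd_p(\mathbb R)$ is the minimum over $0\le\delta<1$ of
$$(1+\delta)^p+(2p-1+\delta)(1-\delta)^{p-1}.$$
The choices $\delta=0$ and $\delta=\delta_0:=(\ln p)/(2p)$ give the upper bounds. Also,
$$(1\pm\delta_0)^p\ge\exp(\pm p\delta_0-p\delta_0^2)\ge\tfrac12p^{\pm1/2}.$$
So the first term is at least $\frac12\sqrt p$ if $\delta\ge\delta_0$, and the second is at least $\frac12\sqrt p$ if $\delta\le\delta_0$. ∎

The next lemma applies the standard duality between convexity and smoothness estimates; compare [12, Proposition 3.9].

**Lemma 2.2.** *Let $p\ge2$.*

(i) *Suppose $d_p(E_1),d_p(E_2)\ge d>0$ and $Ax^*=By^*$. Then the right side of (1.2) minus its left side is at least*
$$\gamma\Big[p-(p-1)(\gamma/d)^{1/(p-1)}\big(\|A\|^{p'}+\|B\|^{p'}\big)\Big]\|Ax-By\|^p .$$

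(ii) *$\gamma_p(E)=(p')^{p-1}d_p(E)$.*

*Proof.* By (2.2), the difference in (i) equals
$$p\gamma\|Ax-By\|^p-\phi_p(x,u)-\phi_p(y,v).\tag{2.4}$$
If $f=J_px-J_pu$, then (2.2) also gives
$$\phi_p(x,u)=\max_z\big[p\langle x-z,f\rangle-\phi_p(z,x)\big].\tag{2.5}$$
Consequently,
$$\phi_p(x,u)\le\max_{t\ge0}(pt\|f\|-dt^p)=(p-1)d^{-1/(p-1)}\|f\|^{p'}.$$
Together with the same estimate for $\phi_p(y,v)$, this proves (i) and the inequality $\ge$ in (ii).

Conversely, let $\gamma>0$ be admissible in the definition of $\gamma_p(E)$. Fix $x\in E$, $f\in E^*\setminus\{0\}$ and $\lambda\in(0,1)$. Take $E_3=\mathbb R$, $A=\lambda f/\|f\|$, and any $B$ with $\|B\|^{p'}=1-\lambda^{p'}$. Choose $y$ so that $\rho=Ax-By$ is positive and $\gamma\lambda\rho^{p-1}=\|f\|$. Then $J_px-J_pu=f$. Inequality (1.2) with $x^*=y^*=0$ and (2.4) give $\phi_p(x,u)\le p\gamma\rho^p$. Letting $\lambda\to1$ and using (2.5), we obtain
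$$\phi_p(z,x)\ge p\langle x-z,f\rangle-p\gamma^{-1/(p-1)}\|f\|^{p'}\quad\text{for all }z\in E.$$
The choice $f=\gamma(p')^{1-p}J_p(x-z)$ yields $d_p(E)\ge\gamma(p')^{1-p}$. ∎

**Lemma 2.3.** *Let $2\le q\le p$ and $M=\max\{\|x\|,\|y\|\}>0$. Then*
$$\phi_p(x,y)\ge\min\Big\{\frac14M^p,\ \frac p{eq}M^{p-q}\phi_q(x,y)\Big\}.$$

*Proof.* Put $s=\|y\|/M$ and $t=s^{p-1}$. Convexity of the power $p/q$ gives $\phi_p(x,y)\ge\frac pq\|y\|^{p-q}\phi_q(x,y)$. This proves the assertion if $t\ge1/e$. If $t<1/e$, then $\|x\|=M$ and, with $0\ln0=0$,
$$M^{-p}\phi_p(x,y)\ge1-t\big(1+(p-1)(1-s)\big)\ge1-t+t\ln t\ge1-\frac2e>\frac14.\qquad∎$$

## 3. Main results

### 3.1. Two estimates for normalized pairs

Call $(x,y)\in E\times E$ *normalized* if $\|x-y\|=2$. For such a pair we write
$$w=\frac{x-y}2,\quad h=\frac{x+y}2,\quad b=\|y\|,\quad M=\max\{\|x\|,\|y\|\},$$
$$\xi=\langle x,Jw\rangle,\qquad\tau=-\langle y,Jw\rangle .$$
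Then $\|w\|=1$, $M\ge1$, $\xi+\tau=2$, $|\xi|\le\|x\|$ and $2-M\le\tau\le b$. If $\tau>0$, we put $\beta=\langle w,J(-y/b)\rangle$ and obtain
$$\phi_p(x,y)=\|x\|^p+b^{p-1}(2p\beta-b),\qquad\psi_p(\xi,-\tau)=|\xi|^p+\tau^{p-1}(2p-\tau).\tag{3.1}$$

By homogeneity and (2.1), the equalities $d_p(E)=d_p(\mathbb R)$ and $c_p(E)=2^{2-p}$ mean, respectively, that all normalized pairs satisfy
$$\phi_p(x,y)\ge2^pd_p(\mathbb R),\qquad\phi_p(x,y)+\phi_p(y,x)\ge4p.\tag{3.2}$$
We verify (3.2) in two ways. For $M$ close to 1, we show that the functional $Jw$ does not increase $\phi_p$:
$$\phi_p(x,y)\ge\psi_p(\xi,-\tau).\tag{3.3}$$
The pair $(\xi,-\tau)$ is normalized in $\mathbb R$, and (3.3) for $(y,x)$ reads $\phi_p(y,x)\ge\psi_p(-\tau,\xi)$. Hence (3.3) for both orders of the pair implies (3.2). For larger $M$ we bound $\phi_p$ from below directly. By Lemma 2.1, the bound $\phi_p\ge2p$ for both orders also implies (3.2).

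**Lemma 3.1.** *Let $K(E)\le K<\infty$ and $p\ge2K+2$. If a normalized pair satisfies $0<b\le2$ and $\tau\ge(1-\frac1{2K})b$, then (3.3) holds.*

*Proof.* Applying (2.3) to $w$ and $-y/b$ gives $\beta\ge1-K(1-\tau/b)$. Hence $\phi_p(x,y)\ge|\xi|^p+\chi(b)$, where
$$\chi(t)=2pK\tau t^{p-2}-2p(K-1)t^{p-1}-t^p .$$
For $\tau\le t\le b$,
$$\begin{aligned}\frac{\chi'(t)}{pt^{p-2}}&=2K(p-2)\frac\tau t-2(K-1)(p-1)-t\\&\ge(2K-1)(p-2)-2(K-1)(p-1)-2=p-2K-2\ge0 .\end{aligned}$$
Therefore $\chi(b)\ge\chi(\tau)=\tau^{p-1}(2p-\tau)$, and (3.1) gives (3.3). ∎

The next proof starts from a differential inequality of the kind used by Forzani and Maldonado [6] for convex functions with the engulfing property.

**Lemma 3.2.** *Let $K(E)\le K<\infty$ and $p\ge K+1$. Every normalized pair satisfies*
$$\phi_p(x,y)\ge\tfrac14M^{p-K-1}.$$

*Proof.* For $s>0$ let $f_\pm(s)=\phi(h\pm sw,h)$. By (2.1),
$$sf_\pm'(s)=f_\pm(s)+\phi(h,h\pm sw)\le(K+1)f_\pm(s).$$
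So $G=\frac12(f_++f_-)$ satisfies $G(s)\le s^{K+1}G(1)$ for $s\ge1$. On the other hand,
$$G(s)=\tfrac12\big(\|h+sw\|^2+\|h-sw\|^2\big)-\|h\|^2\ge s^2-M^2 .$$
Taking $s^2=M^2(1+\frac2{K+1})$ gives $G(1)\ge\frac2{e(K+1)}M^{1-K}$. Thus
$$\phi(x,y)=2G(1)+2\phi(h,y)\ge\frac4{e(K+1)}M^{1-K}.$$
Now apply Lemma 2.3 with $q=2$, using $p\ge K+1$ and $2/e^2>1/4$. ∎

### 3.2. The characterization

**Theorem 3.1.** *Let $E$ be a nonzero, smooth, strictly convex and reflexive real Banach space. The following are equivalent:*

(a) *$K(E)<\infty$;*

(b) *$c_p(E)=2^{2-p}$ for some $p\ge2$;*

(c) *$d_p(E)=d_p(\mathbb R)$ for some $p\ge2$;*

(d) *$\gamma_p(E)=\gamma_p(\mathbb R)$ for some $p\ge2$.*

*If one of the three equalities holds for the exponent $p$, then $K(E)\le2p-1$. If $K(E)\le K<\infty$, then all three hold for every*
$$p\ge6K(5+\ln K).$$

*Proof.* By Lemma 2.2, the equalities in (c) and (d) are equivalent for each $p$. The remaining assertions are proved in four steps. In the first two, $u$ and $v$ are unit vectors, and
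$$\Delta=1-\langle u,Jv\rangle,\qquad\Delta'=1-\langle v,Ju\rangle.$$
Both numbers lie in $[0,2]$.

**Step 1.** *If $c_p(E)=2^{2-p}$, then $K(E)\le2p-1$.*

Apply the hypothesis to $u$ and $-v$. Since $\|u+v\|\ge2-\Delta'$, Bernoulli's inequality gives
$$4-\Delta-\Delta'\ge4(1-\Delta'/2)^p\ge4-2p\Delta'.$$
Thus $\Delta\le(2p-1)\Delta'$, and (2.3) applies.

**Step 2.** *If $d_p(E)=d_p(\mathbb R)$, then $K(E)\le2p-2$.*

Let $d=d_p(\mathbb R)$ and take $\sigma$ from Lemma 2.1. We have $\|(1-\sigma)u+\sigma v\|\ge1-\sigma\Delta'\ge0$. Hence
$$d-p(1-\sigma)\sigma^{p-1}\Delta=\phi_p\big((1-\sigma)u,-\sigma v\big)\ge d(1-\sigma\Delta')^p\ge d-pd\sigma\Delta'.$$
Since $d=(p-1)\sigma^{p-2}$ and $\sigma\le\frac12$, we obtain $\Delta\le2(p-1)\Delta'$.

For the last two steps, let $K(E)\le K<\infty$ and $p\ge p_0:=6K(5+\ln K)$.

**Step 3.** *Normalized pairs with $M\le1+\frac1{4K}$ satisfy (3.2).*

For these pairs $0<\tau\le b\le2$ and
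$$\frac\tau b\ge\frac{2-M}M\ge\frac{4K-1}{4K+1}\ge1-\frac1{2K}.$$
The number $M$ does not depend on the order of the pair. So Lemma 3.1 gives (3.3) for both orders.

**Step 4.** *Normalized pairs with $M>1+\frac1{4K}$ satisfy (3.2).*

Here $\ln M\ge1/(5K)$. By Lemma 3.2, the bound $\phi_p\ge2p$ holds for both orders provided that
$$\frac{p-2K}{5K}\ge\ln(8p).\tag{3.4}$$
At $p=p_0$ the left side is $\frac{28}5+\frac65\ln K$. The right side is
$$\ln48+\ln K+\ln(5+\ln K)\le\ln240+\tfrac65\ln K,$$
and $\ln240<\frac{28}5$. The left side of (3.4) minus the right side increases for $p\ge5K$. Thus (3.4) holds for all $p\ge p_0$. ∎

Since $K(E^*)=K(E)$, a single convexity inequality with the scalar constant also constrains the dual space.

**Corollary 3.1.** *Suppose $c_q(E)=2^{2-q}$ or $d_q(E)=d_q(\mathbb R)$ for one $q\ge2$. Then both $E$ and $E^*$ satisfy all three equalities of Theorem 3.1 for every $p\ge12q(5+\ln(2q))$. In particular, $E$ is uniformly smooth.*

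**Corollary 3.2.** *Let $1<r<\infty$ and $q=\max\{r,r'\}$. Let $E$ be a nonzero closed subspace of an $L_r$ space, for instance $\ell_r$, or $W^{m,r}(\Omega)$ with the norm $(\sum_{|\alpha|\le m}\|D^\alpha u\|_r^r)^{1/r}$. Then $K(E)\le2q-1$. For every $p\ge12q(5+\ln(2q))$, the three equalities of Theorem 3.1 hold, and the best constant in (1.3) is $\kappa_p=2^{(p-2)/(p-1)}$.*

*Proof.* Integrating the scalar inequality gives $c_q(L_q)=2^{2-q}$. Hence $K(E)\le K(L_r)=K(L_q)\le2q-1$, and Theorem 3.1 applies. Taking $g=-f$ in (1.3) shows that $\kappa_p$ cannot be smaller. ∎

Without a symmetry assumption, the scalar constants are still reached in the limit.

**Theorem 3.2.** *If $E$ is nonzero, smooth and $q$-uniformly convex for some $q\ge2$, then*
$$\lim_{p\to\infty}\frac{c_p(E)}{2^{2-p}}=\lim_{p\to\infty}\frac{d_p(E)}{d_p(\mathbb R)}=\lim_{p\to\infty}\frac{\gamma_p(E)}{\gamma_p(\mathbb R)}=1 .$$

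*Proof.* Fix $\varepsilon\in(0,\frac12)$. Every normalized pair satisfies
$$2d_q(E)\|h\|^q\le\phi_q(w+h,w)+\phi_q(w-h,w)\le2(M^q-1).$$
Choose $M_0\in(1,2)$ so that $M\le M_0$ forces $\|h\|\le\varepsilon/2$. For such pairs $\tau>0$ and
$$\beta\ge1-\|w+y/b\|\ge1-2\|h\|\ge1-\varepsilon.$$
If $p\ge1/\varepsilon$, then $2p\beta-b\ge2p(1-2\varepsilon)$, and (3.1) yields $\phi_p(x,y)\ge(1-2\varepsilon)\psi_p(\xi,-\tau)$.

For pairs with $M>M_0$, Lemma 2.3 and the bound $\phi_q(x,y)\ge2^qd_q(E)$ give $\phi_p(x,y)\ge2p$ for all large $p$, uniformly in the pair. Hence, for all large $p$, both inequalities in (3.2) hold up to the factor $1-2\varepsilon$. All three ratios are at most 1, and the last two coincide by Lemma 2.2. ∎

### 3.3. The threshold in $L_r$

**Theorem 3.3.** *For each $\varepsilon\in(0,1)$ there is $r_0>1$ with the following property. Let $1<r<r_0$, let $E$ be an $L_r$ space of dimension at least two, and put $P=r'\log_2r'$. Then:*

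(i) *$c_p(E)=2^{2-p}$ for $p\ge(1+\varepsilon)P$, whereas $c_p(E)<2^{2-p}$ for $2\le p\le(1-\varepsilon)P$;*

(ii) *$\gamma_p(E)=\gamma_p(\mathbb R)$ for $p\ge\frac12(1+\varepsilon)P$, whereas $\gamma_p(E)<\gamma_p(\mathbb R)$ for $2\le p\le\frac12(1-\varepsilon)P$. The same holds for $d_p$.*

*Proof.* Put $\theta=1$ in case (i) and $\theta=\frac12$ in case (ii). In case (ii) it suffices, by Lemma 2.2, to consider $d_p$. Write $\nu=r-1$ and $K=2r'$, so that $K(E)\le K$ by Corollary 3.2. Fix $\lambda$ with
$$\frac{\ln2}{1+\varepsilon}<\lambda<\ln2,$$
and put $M_0=1+\lambda/r'$ and $p_1=(1+\varepsilon)\theta P$. We always take $r$ sufficiently close to 1. All terms $o(1)$ refer to $r\to1$ and are uniform in the space and in the pair.

**Step 1.** *There is $\beta_0>0$, depending only on $\lambda$, such that $\beta\ge\beta_0$ for all normalized pairs with $M\le M_0$.*

Let $\mu$ be the underlying measure. On $\{w\ne0\}$ consider the function $t=h/w$ and the probability measure $|w|^rd\mu$, with expectation $\mathbb E$. Then
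$$\mathbb E|1\pm t|^r\le M_0^r=1+(\lambda+o(1))\nu,\qquad b^\nu\beta=\mathbb E\big[|1-t|^\nu\operatorname{sgn}(1-t)\big].$$
The even convex function $m(t)=\frac12(|1+t|^r+|1-t|^r)$ is at least $\max\{1,|t|\}$. Hence $\mathbb E(|t|-1)_+=o(1)$. Jensen's inequality gives $|1\pm\mathbb Et|\le M_0$, so $\mathbb Et=o(1)$.

Let $s$ be the truncation of $t$ to $[-1,1]$. Then $\mathbb Es=o(1)$. From $a^r\ge a+\nu a\ln a$ for $a\ge0$ we obtain
$$m(t)\ge m(s)\ge1+\nu\ell(s),\qquad\ell(s):=\tfrac12\big[(1+s)\ln(1+s)+(1-s)\ln(1-s)\big].$$
The function $\ell$ is even and convex, and increases continuously from $0$ to $\ln2$ on $[0,1]$. Therefore $\ell(\mathbb E|s|)\le\lambda+o(1)$. Since $\lambda<\ln2$, there is $\rho\in(0,1)$, depending only on $\lambda$, with $\mathbb E|s|\le\rho^2$.

It follows that $\mathbb Es_+\le\rho^2/2+o(1)$. By Markov's inequality, the probability $\pi$ of $\{t>\rho\}$ is at most $\rho/2+o(1)$. Using $a^\nu\le1+a$, we get
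$$b^\nu\beta\ge(1-\pi)(1-\rho)^\nu-\pi-\mathbb E(t-1)_+\ge1-\rho-o(1).$$
So we may take $\beta_0=(1-\rho)/2$.

**Step 2.** *If $p\ge p_1$, then (3.3) holds for all normalized pairs with $M\le M_0$.*

We have $p_1/K\to\infty$ and $0<\tau\le b\le2$. If $\tau\ge(1-\frac1{2K})b$, Lemma 3.1 applies. Otherwise $b\ge e^{1/(2K)}\tau$, and Step 1 gives
$$b^{p-1}(2p\beta-b)\ge p\beta_0e^{(p-1)/(2K)}\tau^{p-1}\ge2p\tau^{p-1}.$$
Then (3.3) follows from (3.1).

**Step 3.** *If $p\ge p_1$, then $\phi_p(x,y)\ge4p^\theta$ for all normalized pairs with $M>M_0$.*

By Lemma 3.2 it suffices to show that $(p-K-1)\ln M_0-\ln(16p^\theta)\ge0$. At $p=p_1$ this expression equals
$$\theta\Big(\frac{(1+\varepsilon)\lambda}{\ln2}-1+o(1)\Big)\ln r'>0 .$$
It increases for $p\ge p_1$, because $p_1\ln M_0\to\infty$.

Steps 2 and 3 prove the equality in (i). Since $2^pd_p(\mathbb R)\le4\sqrt p$, they also prove the equality in (ii).

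**Step 4.** *The strict inequalities hold.*

The space $E$ contains an isometric copy of $L_r$ over two points of mass $\frac12$. In this plane take $w=(1,1)$ and $h=(t,-t)$ with $t\ge1$, and put $x=h+w$ and $y=h-w$. Then $\|x\|^r=\|y\|^r=M^r=m(t)$ and
$$\phi_p(x,y)=\phi_p(y,x)=pM^{p-r}\big[(t+1)^\nu-(t-1)^\nu\big].\tag{3.5}$$
Choose $t=1+\nu^2$. Then $\ln M=(\ln2+o(1))/r'$, and the bracket is $O(\nu\ln(1/\nu))$. The quotient $\phi_p(x,y)/p^\theta$ increases with $p$. At $p=(1-\varepsilon)\theta P$ it is at most
$$(r')^{(1-\theta)+(1-\varepsilon)\theta-1+o(1)}=(r')^{-\varepsilon\theta+o(1)}.$$
Thus $\phi_p(x,y)<\frac12p^\theta$ for $2\le p\le(1-\varepsilon)\theta P$. For $\theta=1$ this violates the second inequality in (3.2). For $\theta=\frac12$ it violates the first, by Lemma 2.1. ∎

**Remark 3.1.** Since $K(L_r)\le2r'$ for $1<r<2$, Theorem 3.3 shows that $6K(5+\ln K)$ cannot be replaced in Theorem 3.1 by a function that is $o(K\ln K)$. This is so for each of the three equalities.

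**Remark 3.2.** Let $1<r<2$ and $\dim L_r\ge2$. Clarkson's inequalities [5] give the midpoint inequality
$$\|x+y\|^p+\|x-y\|^p\ge2(\|x\|^p+\|y\|^p)$$
in $L_r$, with the scalar constant, already for $p=r'$. Nevertheless $c_{r'}(L_r)<2^{2-r'}$. Indeed, for $p=r'$ the right side of (3.5) equals $2p$ at $t=1$, and its right derivative there is $-\infty$.

## 4. Application

We now obtain a convergence result in which the step size involves no constant of the spaces, once the exponent is large enough. A mapping $T:E\to E$ is *quasi-$\phi_p$-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi_p(z,Tx)\le\phi_p(z,x)$ for all $z\in F(T)$ and $x\in E$. It is *closed* if its graph is closed. For example, the $\phi_p$-projection onto a nonempty closed convex set is quasi-$\phi_p$-nonexpansive.

The proof is the usual shrinking projection argument of Takahashi, Takeuchi and Kubota [13], with the inertial term of [4]. Inequality (1.2) controls only the sum of two functionals. We therefore use one half-space in the product in place of the two separate half-spaces of [4], and we do not rely on the convergence theorem stated there. Let $X=E_1\times E_2$ carry the norm $(\|x\|^p+\|y\|^p)^{1/p}$, so that its functional $\phi_p$ is the sum of those of the factors.

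**Corollary 4.1.** *Let $K(E_1),K(E_2)\le K<\infty$ and $p\ge6K(5+\ln K)$. Let $T:E_1\to E_1$ and $S:E_2\to E_2$ be closed and quasi-$\phi_p$-nonexpansive for this $p$. Suppose that $A,B\ne0$, that*
$$\Gamma=\{(x,y)\in F(T)\times F(S):Ax=By\}\ne\emptyset,$$
*that $\{\alpha_n\}$ is a bounded real sequence, and that*
$$0<\gamma<(p')^{p-1}d_p(\mathbb R)\big(\|A\|^{p'}+\|B\|^{p'}\big)^{1-p}.\tag{4.1}$$
*Given $z_0,z_1\in X$ and $C_1=X$, define*
$$\begin{cases}w_n=z_n+\alpha_n(z_n-z_{n-1}),\quad(u_n,v_n)=U_\gamma w_n,\quad r_n=(Tu_n,Sv_n),\\ C_{n+1}=\{z\in C_n:\phi_p(z,r_n)\le\phi_p(z,w_n)\},\\ z_{n+1}=\operatorname{argmin}_{z\in C_{n+1}}\phi_p(z,z_1).\end{cases}$$
*Then $\{z_n\}$ converges strongly to a point of $\Gamma$.*

*Proof.* By Theorem 3.1, $d_p(X)=d_p(\mathbb R)>0$. Write $L(x,y)=Ax-By$. Lemma 2.2(i) provides $\eta>0$ such that
$$\phi_p(z,r_n)\le\phi_p(z,w_n)-\eta\|Lw_n\|^p\qquad(z\in\Gamma).\tag{4.2}$$
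So the closed convex sets $C_n$ contain $\Gamma$, and the iteration is well defined. The optimality condition for $z_n$ and (2.2) give
$$\phi_p(z,z_n)+\phi_p(z_n,z_1)\le\phi_p(z,z_1)\qquad(z\in C_n).$$
Take first $z\in\Gamma$ and then $z=z_m$ with $m\ge n$. We find that $\phi_p(z_n,z_1)$ is bounded and nondecreasing, and that $\{z_n\}$ is a Cauchy sequence. Let $z^*$ be its limit.

Then $w_n\to z^*$. Also $\phi_p(z_{n+1},r_n)\le\phi_p(z_{n+1},w_n)\to0$, so $r_n\to z^*$. Since $J_p$ is norm-to-weak continuous, (4.2) gives $Lw_n\to0$, and hence $Lz^*=0$. By (1.1) and (1.3), $(u_n,v_n)\to z^*$. Closedness of $T$ and $S$ now gives $z^*\in\Gamma$. ∎

**Remark 4.1.** Every constant $c$ for which (1.3) holds satisfies $c\le2^{2-p}$. By Lemma 2.1, the upper bound in (4.1) is therefore at least $\sqrt p/4$ times the one in [4], however well $\kappa_p$ is chosen. This compares step sizes for a fixed exponent. We make no claim that increasing the exponent speeds up the iteration.

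## 5. An illustration

The hypotheses imposed on the spaces in [4] do not imply the conditions of Theorem 3.1, even in the plane. The example is a norm of Day–James type.

**Example 5.1.** Fix $1<r<2$ and define on $\mathbb R^2$
$$F(x)=\begin{cases}\|x\|_2^2,&x_1x_2\ge0,\\ \|x\|_r^2,&x_1x_2\le0.\end{cases}$$
The two expressions and their gradients agree on the axes, so $F$ is of class $C^1$. In $\ell_r$ one has $\phi(x,y)\ge(r-1)\|x-y\|_r^2$ (see [14]), and $\|\cdot\|_r\ge\|\cdot\|_2$. Hence the $C^1$ function $F-(r-1)\|\cdot\|_2^2$ is convex on each quadrant, and therefore on the plane. Thus $\sqrt F$ is a 2-uniformly convex and uniformly smooth norm. Call this space $E$.

Take $x=(1,s)$ and $y=(1,-t)$, where $t=s^{2/r}$ and $s\downarrow0$. Then $F(x)-F(y)=O(s^2)$, and
$$\phi(y,x)=F(y)-F(x)+2s(s+t)=O(s^2),$$
$$\phi(x,y)=F(x)-F(y)+2\|y\|^{2-r}t^{r-1}(s+t)\ge2s^{3-2/r}-O(s^2).$$
Since $3-2/r<2$, we have $K(E)=\infty$. By Theorem 3.1,
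$$c_p(E)<2^{2-p}\quad\text{and}\quad\gamma_p(E)<\gamma_p(\mathbb R)\qquad\text{for every }p\ge2,$$
although both ratios tend to 1 by Theorem 3.2. As $r\to2$, these norms converge to the Euclidean norm, for which equality holds already at $p=2$.
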